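\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat{\section}[block]{\Large\bfseries\filcenter}{\thesection}{1em}{}
\usepackage{indentfirst}
\usepackage{hyperref}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\left<#1\right>}
\newcommand{\Rset}{\mathbb{R}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Finding Nonlinear Production - Consumption Equilibrium\\ by the Law of Supply and Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We show that a decentralized mechanism which always obeys the law of supply and demand can find nonlinear production - consumption equilibrium (NPCE) at the best rates possible for first order methods. We assume that the production, consumption and factor operators are monotone and Lipschitz and that an equilibrium exists.

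The mechanism is the pseudo-gradient projection (PGP) method, in which each market chooses its own step length from $[(1-\eta)t,(1+\eta)t]$. Here $0<\eta<1$ is arbitrary, $L$ is a known Lipschitz constant and $t$ is a small multiple of $\eta/L$. A market sees only its own variable and its own imbalance, and it stores three more numbers.

With a fixed step length PGP fails already for linear programs. With our choice it converges under the above assumptions. For fixed $\eta$ the residual of the last iterate is $\mathcal O(1/s)$ after $s$ steps. Under an error bound with constant $\mu$, which the markets do not know, accuracy $\epsilon$ takes $\mathcal O(L\mu^{-1}\ln\epsilon^{-1})$ steps. The corresponding orders for the extra pseudo-gradient (EPG) method are $1/\sqrt s$ and $L^2\mu^{-2}\ln\epsilon^{-1}$. Our absolute constants are large.

The results hold for every solvable monotone Lipschitz variational inequality on a box. We also give an economy in which the equilibrium cannot be made stable by step lengths common to all markets, or by nonnegative step lengths fixed in advance.

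\section{Introduction}

In 1951 T.C.Koopmans described how a linear economy could be run without central computation (see \cite{Koopmans}). The custodian of a commodity raises its price when it is in short supply and lowers it when it is in surplus. The manager of an activity expands it when it makes a profit and contracts it when it makes a loss. We call these two rules \emph{the law of supply and demand}. Koopmans did not specify by how much the prices and the outputs should change.

The obvious choice is a change proportional to the imbalance. P.A.Samuelson had already noticed that in a linear economy it produces oscillations which do not die out (see \cite{Samuelson}). K.Arrow and L.Hurwicz obtained convergence by assuming strict concavity or by modifying the Lagrangian (see \cite{AHU}).

The same difficulty appears in R.Polyak's work on NPCE \cite{Polyak}, which is our starting point. His PGP method obeys the law. It needs strong monotonicity and takes $\mathcal O(\varkappa^{-2}\ln\epsilon^{-1})$ steps, where $\varkappa\le1$ is the ratio of the monotonicity modulus to the Lipschitz constant. To treat monotone operators, and to replace $\varkappa^{-2}$ by $\varkappa^{-1}$, he turns to the EPG method, which is based on \cite{Korpelevich}. EPG reacts to predicted imbalances, so it may lower the price of a good which is currently in short supply.

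EPG itself is not optimal. The residual of its last iterate is of order $1/\sqrt s$ (see \cite{Golowich,COZ}). The optimal order $1/s$ has been reached by pulling the iterates towards the starting point (see \cite{Diakonikolas,YoonRyu,CaiZheng}). The optimal linear rate for linear programming (LP) has been reached by restarts, which use either the error bound constant or a test involving all the variables (see \cite{Applegate}). These methods do not obey the law. Neither do the method of L.Popov \cite{Popov}, its version with per-coordinate steps \cite{EneNguyen}, or the price adjustment process of \cite{Goktas}.

The closest earlier result is due to H.Shugart and J.Altschuler \cite{Shugart}. They make gradient descent-ascent converge on unconstrained convex-concave problems by the choice of step lengths alone. Some of their steps are negative, that is, directed against the law.

We show that the law need not be given up. We keep the iteration
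\begin{equation}\label{eq:pgp}
y_{s+1,i}=\big[y_{s,i}+t_{s,i}\,g_i(y_s)\big]_+,\qquad (1-\eta)t\le t_{s,i}\le(1+\eta)t,
\end{equation}
where $y_i$ is a price or an output and $g_i$ is the corresponding excess demand or profit. We give one rule for $t_{s,i}$, which uses only the history of market $i$. For a monotone Lipschitz economy which has an equilibrium, and for any fixed $0<\eta<1$, we prove the following.
\begin{enumerate}
\item The iterates converge to an NPCE, and their residual is $\mathcal O(1/s)$ (Theorem \ref{th:1}).
\item Under an error bound with constant $\mu$, accuracy $\epsilon$ takes $\mathcal O(L\mu^{-1}\ln\epsilon^{-1})$ steps. This covers every solvable LP. For strongly monotone operators it gives $\mathcal O(\varkappa^{-1}\ln\epsilon^{-1})$ steps (Theorem \ref{th:2}).
\end{enumerate}
In large dimension no method based on the values of $g$ improves these two orders, even for affine problems without constraints (see \cite{Nemirovsky,YoonRyu,DEM}). We know of no earlier decentralized rule for (\ref{eq:pgp}) which converges for all monotone Lipschitz operators, at any rate. Theorem \ref{th:3} shows that simpler kinds of rules fail and that our linear rate depends on $\eta$ in the best possible way.

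The rule has three parts.
\begin{enumerate}
\item Each market keeps a reference value and steers its posted value towards a forecast of it. The forecast comes from Popov's method \cite{Popov}. We show that it can be followed well enough within the limits (\ref{eq:pgp}).
\item The reference value moves with a friction, which damps slow oscillations by a fixed fraction per cycle, whatever their period. This replaces anchoring and restarts. The friction is a variant of the play operator of hysteresis theory \cite{KP}. The use of a nonlinear integrator to reduce phase lag goes back to \cite{Clegg}.
\item The friction is stronger in one direction than in the other. This keeps the iterates bounded.
\end{enumerate}
Adapting each step length to the history of its own coordinate is an old idea in minimization (see, for example, \cite{Rprop}). To show that the residual decreases we apply monotonicity at consecutive auxiliary points, as in \cite{COZ,Gorbunov}.

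\section{Nonlinear Production-Consumption Equilibrium}

There are $n$ goods and $m$ factors, with an $n\times n$ balance matrix $A$ and an $m\times n$ technological matrix $B$. At output $x$, prices of goods $\lambda$ and prices of factors $v$, the unit cost is $p(x)$, the consumption is $c(\lambda)$ and the availability of factors is $r(v)$. We need no sign restrictions on these data. For $y=(x,\lambda,v)$ let
\[
g(y)=\Big((I-A)^T\lambda-p(x)-B^Tv;\ c(\lambda)-(I-A)x;\ Bx-r(v)\Big).
\]
By Theorem 1 of \cite{Polyak}, a point $y^*$ of $\Omega=\Rset_+^{2n+m}$ is an NPCE if and only if it solves the variational inequality (VI)
\begin{equation}\label{eq:vi}
\inner{g(y^*),y-y^*}\le0,\qquad\forall y\in\Omega .
\end{equation}
The terms with $A$ and $B$ form a skew-symmetric map. Hence, if $p$, $-c$ and $r$ are monotone increasing and Lipschitz, there is $L>0$ such that for all $y,y'\in\Omega$
\begin{equation}\label{eq:ass}
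\inner{g(y)-g(y'),y-y'}\le0,\qquad \norm{g(y)-g(y')}\le L\norm{y-y'} .
\end{equation}

From now on $\Omega=\Omega_1\times\dots\times\Omega_N$ is any product of closed intervals, bounded or not. The operator $g:\Omega\to\Rset^N$ satisfies (\ref{eq:ass}), and the solution set $Y^*$ of (\ref{eq:vi}) is not empty. We call each coordinate a market. The projections on $\Omega$ and on $\Omega_i$ are both denoted by $P$.

The \emph{residual}
\[
\rho(y)=L\norm{P\big(y+L^{-1}g(y)\big)-y}
\]
is continuous and vanishes exactly on $Y^*$. When the projection is not active it equals $\norm{g(y)}$. We say that the \emph{error bound} with constant $0<\mu\le L$ holds on a subset of $\Omega$ if on this subset
\begin{equation}\label{eq:eb}
\mu\dist(y,Y^*)\le\rho(y).
\end{equation}
We recall two standard cases.

\begin{lemma}\label{lm:eb}
\begin{enumerate}
\item If for some $y^*\in Y^*$ and $0<\delta\le L$
\begin{equation}\label{eq:sm}
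\inner{g(y)-g(y^*),y-y^*}\le-\delta\norm{y-y^*}^2,\qquad\forall y\in\Omega,
\end{equation}
then $Y^*=\{y^*\}$ and (\ref{eq:eb}) holds on $\Omega$ with $\mu=\delta/2$.
\item If $g$ is affine, then on each bounded subset of $\Omega$ the bound (\ref{eq:eb}) holds with some $\mu>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $y^+=P(y+L^{-1}g(y))$. The projection inequality and (\ref{eq:vi}) give
\[
\inner{g(y^*)-g(y)+L(y^+-y),\,y^+-y^*}\le0 .
\]
Writing $y^+-y^*=(y^+-y)+(y-y^*)$ we get
\[
\delta\norm{y-y^*}^2\le\inner{g(y^*)-g(y),y-y^*}\le2\rho(y)\norm{y-y^*}.
\]

2. The map under the norm in $\rho$ is piecewise affine. By Robinson's theorem \cite{Robinson} there are $\mu_0,\rho_0>0$ such that $\mu_0\dist(y,Y^*)\le\rho(y)$ whenever $\rho(y)\le\rho_0$. On the rest of a bounded set the ratio $\dist(y,Y^*)/\rho(y)$ is bounded.
\end{proof}

\section{Adaptive PGP method for finding NPCE}

We fix $0<\eta<1$ and set
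\begin{equation}\label{eq:par}
a=\eta/12,\qquad \nu=10^{-5}\eta,\qquad t=\nu/L .
\end{equation}
By $\med$ we denote the median of three numbers.

This section deals with one market $i$. We drop its index, so $y_s$ is its posted value and $g_s$ is the imbalance it observes at step $s$. The market stores a reference value $z_s$, a friction $f_{s-1}$ and a balance $b_s$. At the start $z_0=y_0\in\Omega_i$ and $f_{-1}=b_0=0$.

At step $s$ of the adaptive PGP (APGP) method the market first selects the friction coefficient
\begin{equation}\label{eq:k}
k_s=\begin{cases}a,& b_sg_s<0,\\ 3a,& b_sg_s\ge0,\end{cases}
\end{equation}
and finds the speed $u_s$ of the reference value:
\begin{equation}\label{eq:u}
\tilde u_s=\med\Big\{g_s-f_{s-1},\frac{g_s}{1+k_s},\frac{g_s}{1+2k_s}\Big\},\quad
\hat z_s=P(z_s+t\tilde u_s),\quad u_s=\frac{\hat z_s-z_s}{t}.
\end{equation}
Then it updates its memory:
\begin{equation}\label{eq:mem}
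\begin{gathered}
f_s=\med\{f_{s-1},\,k_su_s,\,2k_su_s\},\qquad b_{s+1}=b_s+u_s-\frac{f_s}{6a},\\
z_{s+1}=(1-\nu)\hat z_s+\nu y_s .
\end{gathered}
\end{equation}
Finally, it takes the $t_s\in[(1-\eta)t,(1+\eta)t]$ for which $y_s+t_sg_s$ is closest to $z_{s+1}+t\tilde u_s$ (if $g_s=0$, then $t_s=t$) and posts
\begin{equation}\label{eq:y}
y_{s+1}=P(y_s+t_sg_s).
\end{equation}

For $\Omega_i=\Rset_+$ formula (\ref{eq:y}) is (\ref{eq:pgp}). A price in excess demand always goes up, and a positive price in excess supply always goes down. The same is true for outputs and profits. The operator $g$ is evaluated once per step, at the posted vector. The rule uses no step counter and no information about other markets.

The friction $f_s$ is the part of the imbalance to which the reference value does not react. It is left unchanged as long as it lies between $k_s$ and $2k_s$ times the speed. The sign of $b_s$ gives the direction in which the friction is stronger.

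All of $y_s,z_s,\hat z_s$ belong to $\Omega_i$. We put
\[
w_s=u_s+f_s,\qquad e_s=(y_s-\hat z_s)/t .
\]
The next three lemmas hold for any sequence of numbers $g_s$.

\begin{lemma}\label{lm:sign}
Each of $\tilde u_s,u_s,f_s,w_s$ is zero or has the sign of $g_s$, and
\begin{equation}\label{eq:size}
\begin{gathered}
(1-\eta/2)|g_s|\le|\tilde u_s|\le|g_s|,\qquad |u_s|\le|\tilde u_s|,\\
a|u_s|\le|f_s|\le6a|u_s|,\qquad |u_s|\le|w_s|\le\tfrac32|u_s| .
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{eq:normal}
(g_s-w_s)(y-\hat z_s)\le0,\qquad\forall y\in\Omega_i .
\end{equation}
\end{lemma}
\begin{proof}
A median lies between any two of its arguments. Also $u_s$ lies between $0$ and $\tilde u_s$, because $z_s\in\Omega_i$. With $2k_s\le6a=\eta/2$ this gives the signs and (\ref{eq:size}).

The function $\Phi(u)=\med\{u+f_{s-1},(1+k_s)u,(1+2k_s)u\}$ is strictly increasing, and its inverse is the median of the three inverse functions. So $\Phi(\tilde u_s)=g_s$, while $\Phi(u_s)=w_s$. Thus $g_s-w_s$ has the sign of $t(\tilde u_s-u_s)=z_s+t\tilde u_s-\hat z_s$, and (\ref{eq:normal}) is the projection inequality.
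\end{proof}

The following lemma says that every change of the friction costs energy. The cost is of first order in the change, so it cannot be avoided by changing slowly.

\begin{lemma}\label{lm:fr}
Let
\[
S_s=\frac{u_s^2}{2}+\frac{3f_s^2}{8k_s},\qquad
Q_{s+1}=(u_{s+1}-u_s)^2+\frac1\eta\Big|f_{s+1}|f_{s+1}|-f_s|f_s|\Big| .
\]
Then $u_s^2/2\le S_s\le u_s^2$ and
\begin{equation}\label{eq:fr}
(w_{s+1}-w_s)u_{s+1}\ge S_{s+1}-S_s+\tfrac12Q_{s+1}.
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $S_s$ follow from $|f_s|\le2k_s|u_s|$ and $k_s\le1/4$. We omit the index $s$ and write a prime for $s+1$. Since $2(u'-u)u'=u'^2-u^2+(u'-u)^2$, it remains to show
\begin{equation}\label{eq:fr2}
(f'-f)u'\ge\frac{3f'^2}{8k'}-\frac{3f^2}{8k}+\frac1{24a}\Big|f'|f'|-f|f|\Big| .
\end{equation}
By symmetry we may assume $u'\ge0$.

Let $f\le0$ or $u'=0$. Then $f'=k'u'$, the left side is at least $f'^2/k'$, and the absolute value equals $f'^2+f^2$. So (\ref{eq:fr2}) follows from $k,k'\le3a$.

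Let $f>0$ and $u'>0$. Then $u,g,g'>0$. If $k=3a$, then $b\ge0$, and $b'\ge b$ by (\ref{eq:size}), so $k'=3a$. Hence $k'\ge k$ in all cases, and it is enough to show
\[
(f'-f)u'\ge\frac{3(f'^2-f^2)+|f'^2-f^2|}{8k'} .
\]
If $f'>f$, then $u'=f'/k'$ and the right side is $(f'^2-f^2)/(2k')$. If $f'<f$, then $u'=f'/(2k')$ and the right side is $(f'^2-f^2)/(4k')$. Both cases follow from $2(f'-f)f'\ge f'^2-f^2$. If $f'=f$, both sides vanish.
\end{proof}

When its imbalance is small, a market can hardly move, so the posted value may stay away from the reference value for many steps. The next lemma bounds the total effect.

\begin{lemma}\label{lm:tr}
There are numbers $d_s$ and $J_s$ with $d_0=-u_0$, $|e_s|\le|d_s|$ and $0\le J_s\le\frac32d_s^2$ such that
\begin{equation}\label{eq:tr}
J_{s+1}-J_s\le-\frac\nu2d_{s+1}^2+\frac{156}{\eta}(u_{s+1}-u_s)^2 .
\end{equation}
\end{lemma}
\begin{proof}
We first show that
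\begin{equation}\label{eq:lag}
y_{s+1}=P\big(z_{s+1}+t(u_s+\ell_s)\big)
\end{equation}
for a number $\ell_s$ with one of the following properties:
\begin{itemize}
\item[(a)] $\ell_s$ lies between $0$ and $e_s$, and $|\ell_s|\le\big[(1-\nu)|e_s|-\frac\eta2|u_s|\big]_+$;
\item[(b)] $|\ell_s|\le\nu|e_s|$.
\end{itemize}
We have $y_s+t_sg_s=z_{s+1}+t(\tilde u_s+\tilde\ell)$, where
\[
\tilde\ell=(1-\nu)e_s+(t_s/t)g_s-\tilde u_s .
\]
By (\ref{eq:size}), as $t_s$ runs over its interval, $(t_s/t)g_s-\tilde u_s$ covers $[-\frac\eta2|g_s|,\frac\eta2|g_s|]$. The chosen $t_s$ minimizes $|\tilde\ell|$, so $\tilde\ell$ has property (a). If $u_s=\tilde u_s$, we take $\ell_s=\tilde\ell$.

Otherwise, by symmetry, we may assume that $\tilde u_s<u_s\le0$. Then $\hat z_s$ is the left end of $\Omega_i$ and $e_s\ge0$. We take $\ell_s=\max\{\tilde\ell+\tilde u_s-u_s,\,-\nu e_s\}$. If the first term is the maximum, (\ref{eq:lag}) is clear. If the second one is, then
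\[
y_s+t_sg_s\le z_{s+1}+t(u_s+\ell_s)=\hat z_s+tu_s\le\hat z_s,
\]
and both sides of (\ref{eq:lag}) equal $\hat z_s$. Since $-\nu e_s\le\ell_s\le\tilde\ell$, either (a) or (b) holds.

Let $d_{s+1}=\ell_s+u_s-u_{s+1}$. Then (\ref{eq:lag}) reads $y_{s+1}=P(\hat z_{s+1}+td_{s+1})$, so $e_{s+1}$ lies between $0$ and $d_{s+1}$. Also $e_0=d_0$. Therefore (a) or (b) holds with $d_s$ in place of $e_s$.

Now we define
\[
J(\ell,u)=\ell^2+2\ell\med\{u,-|\ell|/4,|\ell|/4\},\qquad J_s=J(\ell_s,u_s).
\]
The function $J$ is continuous. It equals $(\ell+u)^2-u^2$ where $|u|\le|\ell|/4$, and it equals $\ell^2/2$ or $3\ell^2/2$ elsewhere. This gives three properties:
\begin{itemize}
\item[(i)] $\ell^2/2\le J\le3\ell^2/2$, so in particular $0\le J_s\le\frac32d_s^2$;
\item[(ii)] for fixed $u$ and fixed sign of $\ell$, the derivative of $J$ in $|\ell|$ is at least $|\ell|$;
\item[(iii)] along a line $\ell+u=\text{const}$, the derivative of $J$ in $u$ is at most $12\min\{|\ell|,|u|\}$ in absolute value.
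\end{itemize}
Let $d=d_{s+1}$, $\Delta=|u_{s+1}-u_s|$ and $M=\min\{|d|,|u_{s+1}|\}$. From (iii) we obtain
\[
J(d,u_{s+1})-J_s\le12\Delta(M+\Delta).
\]
We also have
\[
J(d,u_{s+1})-J_{s+1}\ge\frac\nu2d^2+\frac\eta4M^2 .
\]
Indeed, in case (a) the left side is at least $\frac12|d|(|d|-|\ell_{s+1}|)$ by (ii), and $|d|-|\ell_{s+1}|\ge\nu|d|+\frac\eta2M$. In case (b) it is at least $\frac12(1-3\nu^2)d^2\ge(\frac\nu2+\frac14)d^2$ by (i).

We subtract the second inequality from the first and use $12\Delta M\le\frac\eta4M^2+\frac{144}{\eta}\Delta^2$. This gives (\ref{eq:tr}).
\end{proof}

\section{Convergence of the APGP method}

From now on $y_s,z_s,\hat z_s,u_s,f_s,w_s,b_s,e_s,d_s$ are vectors in $\Rset^N$, and $S_s,Q_s,J_s$ are the sums over all markets. By $C$ we denote positive absolute constants, which may change from line to line. Let
\[
\xi_s=g(\hat z_s)-g(y_s),\qquad G_s=w_s+\xi_s,\qquad X_s=\nu\norm{d_s}.
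\]
The vector $g(\hat z_s)$ is used only in the proofs. From (\ref{eq:ass}), (\ref{eq:par}) and (\ref{eq:mem}) we have
\begin{equation}\label{eq:basic}
\norm{\xi_s}\le\nu\norm{e_s}\le X_s,\qquad \hat z_{s+1}-\hat z_s=t(u_{s+1}+\nu e_s).
\end{equation}
By (\ref{eq:normal}) the vector $g(\hat z_s)-G_s=g(y_s)-w_s$ is normal to $\Omega$ at $\hat z_s$. Together with the monotonicity of $g$ and (\ref{eq:vi}) this gives
\begin{equation}\label{eq:mon}
\inner{G_{s+1}-G_s,\hat z_{s+1}-\hat z_s}\le0,\qquad \inner{G_s,\hat z_s-y^*}\le0,\quad\forall y^*\in Y^*.
\end{equation}
We also need the inequality
\begin{equation}\label{eq:sq}
(\alpha-\beta)^2\le2\big|\alpha|\alpha|-\beta|\beta|\big|,\qquad\alpha,\beta\in\Rset,
\end{equation}
which is checked separately for equal and for opposite signs.

We measure progress by the energy
\[
E_s=S_s+\inner{\xi_s,u_s}+12X_s^2+28\nu J_s .
\]

\begin{lemma}\label{lm:en}
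For all $s\ge0$ we have
\begin{gather}
E_{s+1}\le E_s-\tfrac18Q_{s+1}-X_s^2-X_{s+1}^2,\label{eq:dec}\\
\tfrac14\norm{u_s}^2+11X_s^2\le E_s\le2\norm{u_s}^2+43\nu^{-1}X_s^2,\label{eq:cmp}\\
\rho(\hat z_s)\le\norm{G_s}\le4\sqrt{E_s},\qquad\rho(y_s)\le4\sqrt{E_s}.\label{eq:res}
\end{gather}
\end{lemma}
\begin{proof}
We again write a prime for $s+1$. By the definition of $Q'$ and (\ref{eq:sq}), $\norm{u'-u}\le\sqrt{Q'}$ and $\norm{w'-w}\le2\sqrt{Q'}$. The first inequality in (\ref{eq:mon}) and (\ref{eq:basic}) give
\begin{align*}
\inner{w'-w,u'}+\inner{\xi',u'}-\inner{\xi,u}
&\le\inner{\xi,u'-u}-\inner{w'-w,\nu e}-\inner{\xi'-\xi,\nu e}\\
&\le3X\sqrt{Q'}+XX'+X^2\\
&\le\tfrac14Q'+11X^2+X'^2 .
\end{align*}
By Lemma \ref{lm:fr} it follows that
\[
S'+\inner{\xi',u'}-S-\inner{\xi,u}\le-\tfrac14Q'+11X^2+X'^2 .
\]
By Lemma \ref{lm:tr} and $28\cdot156\cdot10^{-5}<1/8$,
\[
28\nu(J'-J)\le-14X'^2+\tfrac18Q' .
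\]
The sum of the last two inequalities gives (\ref{eq:dec}).

The bounds (\ref{eq:cmp}) follow from $\frac12\norm u^2\le S\le\norm u^2$, $|\inner{\xi,u}|\le\frac14\norm u^2+X^2$ and $0\le28\nu J\le42\nu^{-1}X^2$.

Since $g(y)-w=g(\hat z)-G$ is normal to $\Omega$ at $\hat z$, we have $\hat z=P(\hat z+L^{-1}(g(y)-w))$. The projection is nonexpansive, so
\[
\rho(\hat z)\le\norm G\le\norm w+X,\qquad \rho(y)\le\norm w+2L\norm{y-\hat z}\le\norm w+2X .
\]
By (\ref{eq:size}) and (\ref{eq:cmp}), $\norm w\le3\sqrt E$ and $2X\le\sqrt E$. This proves (\ref{eq:res}).
\end{proof}

The next lemma is the main step. If the energy stays almost constant, then so does the friction. The reference vector then advances steadily in one general direction. By monotonicity this can go on only for a length comparable with the distance to $Y^*$.

\begin{lemma}\label{lm:main}
Let $\theta=10^{-8}\eta$. If $E_s>0$ and
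\[
q-s>\frac{192\dist(\hat z_s,Y^*)}{t\sqrt{E_s}},
\]
then $E_q\le(1-\theta)E_s$.
\end{lemma}
\begin{proof}
Let $E=E_s$ and assume that $E_q>(1-\theta)E$. From (\ref{eq:dec}) we get
\[
\sum_{j=s+1}^qQ_j\le8\theta E,\qquad X_j^2\le\theta E\le10^{-8}E,\quad s\le j\le q .
\]
By (\ref{eq:cmp}),
\[
2\norm{u_q}^2\ge(1-\theta-43\theta/\nu)E\ge E/2 .
\]
By (\ref{eq:sq}) and the triangle inequality, applied in each market,
\[
\norm{f_j-f_q}^2\le2\eta\sum_{l=s+1}^qQ_l\le16\eta\theta E,\qquad s\le j\le q,
\]
that is, $a^{-1}\norm{f_j-f_q}\le48\cdot10^{-4}\sqrt E$.

By Lemma \ref{lm:sign} we can write $u_j=a^{-1}\Lambda_jf_j$, where $\Lambda_j$ is a diagonal matrix with entries in $[1/6,1]$. The same lemma gives $w_{q,i}f_{q,i}\ge au_{q,i}^2$ for each $i$. Since $\norm{w_q}\le3\sqrt E$,
\[
\inner{w_q,u_j}=a^{-1}\inner{w_q,\Lambda_jf_q}+a^{-1}\inner{w_q,\Lambda_j(f_j-f_q)}\ge\frac E{24}-144\cdot10^{-4}E .
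\]
Also $\norm{u_j}\le2\sqrt E$ and $\norm{G_q}\le4\sqrt E$. So for $s<j\le q$
\begin{align*}
\inner{G_q,u_j+\nu e_{j-1}}&\ge\inner{w_q,u_j}-X_q\norm{u_j}-\norm{G_q}X_{j-1}\\
&\ge\frac E{24}-150\cdot10^{-4}E\ge\frac E{48}.
\end{align*}
We sum over $j$ and use (\ref{eq:basic}) and (\ref{eq:mon}). For every $y^*\in Y^*$ we obtain
\[
\frac{t(q-s)E}{48}\le\inner{G_q,\hat z_q-\hat z_s}\le\inner{G_q,y^*-\hat z_s}\le4\sqrt E\norm{y^*-\hat z_s}.
\]
This contradicts the assumption on $q-s$.
\end{proof}

It remains to control the distance to $Y^*$. This is the purpose of the balance $b_s$. For $y^*\in Y^*$ let
\[
D(z,b)=\Big(\norm{z-y^*}^2+6a\norm{z-tb-y^*}^2+6at^2\norm b^2\Big)^{1/2},
\]
\[
D_s=D(z_s,b_s),\qquad\hat D_s=D(\hat z_s,b_{s+1}),\qquad H_s=\sum_i[-b_{s,i}u_{s,i}]_+ .
\]

\begin{lemma}\label{lm:dist}
For all $s\ge0$ we have
\begin{gather}
\hat D_s^2\le D_s^2+2tX_s\hat D_s-4at^2H_s,\label{eq:d1}\\
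\hat D_s\le D_s+2tX_s,\qquad D_{s+1}\le\hat D_s+2tX_s .\label{eq:d2}
\end{gather}
\end{lemma}
\begin{proof}
Consider one market and let $h=f/(6a)$. In passing from $D_s$ to $\hat D_s$, the numbers $z$, $z-tb$ and $b$ increase by $tu$, $th$ and $u-h$. We apply the identity $\beta^2-\alpha^2=2(\beta-\alpha)\beta-(\beta-\alpha)^2$ to each of the three terms and drop two negative squares. The contribution of the market to $\hat D_s^2-D_s^2$ is then at most
\begin{multline*}
2tu(\hat z-y^*)-t^2u^2+12ath(\hat z-tb'-y^*)+12at^2(u-h)b'\\
=2tw(\hat z-y^*)-t^2u^2+12at^2(u-h)(u-2h)+12at^2b(u-2h),
\end{multline*}
where $b'=b+u-h$.

If $u=0$, then $h=0$. Otherwise, by (\ref{eq:k}) and (\ref{eq:mem}), the ratio $h/u$ belongs to $[1/6,1/3]$ when $bu<0$ and to $[1/2,1]$ when $bu\ge0$. In all cases
\[
12a(u-h)(u-2h)\le u^2,\qquad b(u-2h)\le-\tfrac13[-bu]_+ .
\]
Summing over the markets we get
\[
\hat D_s^2-D_s^2\le2t\inner{w_s,\hat z_s-y^*}-4at^2H_s .
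\]
By (\ref{eq:mon}), $\inner{w_s,\hat z_s-y^*}\le-\inner{\xi_s,\hat z_s-y^*}\le X_s\hat D_s$. This proves (\ref{eq:d1}), which implies the first inequality in (\ref{eq:d2}). The second one follows from the triangle inequality, because $\norm{z_{s+1}-\hat z_s}\le tX_s$.
\end{proof}

\begin{theorem}\label{th:1}
Let $\Omega$ be a product of closed intervals, let $g$ satisfy (\ref{eq:ass}), let $Y^*\ne\emptyset$ and $R=\dist(y_0,Y^*)$. There is an absolute constant $C_0$ such that for any $0<\eta<1$ and $y_0\in\Omega$ the APGP method (\ref{eq:par})-(\ref{eq:y}) has the following properties:
\begin{enumerate}
\item all $y_s$ and $\hat z_s$ lie within distance $C_0\eta^{-1}R$ of $y_0$;
\item for all $s\ge0$
\begin{equation}\label{eq:rate}
\rho(y_s)\le4\sqrt{E_s}\le\frac{C_0LR}{\eta^{3}(s+1)};
\end{equation}
\item the sequence $\{y_s\}$ converges to a point of $Y^*$.
\end{enumerate}
\end{theorem}
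\begin{proof}
1. Let $y^*$ be a solution nearest to $y_0$, so $D_0\le2R$. From Lemma \ref{lm:sign} and $y^*=P(y^*+tg(y^*))$ we get
\[
t\norm{u_0}\le\norm{P(y_0+tg(y_0))-y_0}\le(2+tL)R\le3R .
\]
Since $X_0=\nu\norm{u_0}$, (\ref{eq:cmp}) gives $t\sqrt{E_0}\le6R$.

Let $s_0=0$, and let $s_{j+1}$ be the first $s>s_j$ with $E_s\le(1-\theta)E_{s_j}$. It exists by Lemma \ref{lm:main}. Put $\sigma_j=\sqrt{E_{s_j}}$. If some $\sigma_j$ is zero we end the list there; then $E_s=X_s=0$ for all $s\ge s_j$, and these $s$ need no further estimates. We have
\begin{equation}\label{eq:geo}
\sigma_{j+1}\le(1-\theta/2)\sigma_j .
\end{equation}

Fix $l$ with $\sigma_l>0$ and let $M=6R+\max\{D_s:\ s\le s_{l+1}\}$. By (\ref{eq:d2}) and (\ref{eq:cmp}), $\dist(\hat z_s,Y^*)\le D_s+t\sqrt{E_s}$. So Lemma \ref{lm:main} and $t\sigma_j\le6R$ give
\begin{equation}\label{eq:len}
s_{j+1}-s_j\le\frac{193M}{t\sigma_j},\qquad j\le l .
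\end{equation}
By (\ref{eq:dec}), the Cauchy-Schwarz inequality and (\ref{eq:len}),
\[
\sum_{s_j\le s<s_{j+1}}X_s\le\sqrt{(s_{j+1}-s_j)(\sigma_j^2-\sigma_{j+1}^2)}\le\sqrt{386Mt^{-1}(\sigma_j-\sigma_{j+1})}.
\]
By (\ref{eq:geo}),
\[
\sqrt{\sigma_j-\sigma_{j+1}}\le\frac{\sigma_j-\sigma_{j+1}}{\sqrt{\theta\sigma_j/2}}\le\sqrt{8/\theta}\,\big(\sqrt{\sigma_j}-\sqrt{\sigma_{j+1}}\big).
\]
Summing over $j\le l$ and using $t\sigma_0\le6R$ we obtain
\[
t\sum_{s<s_{l+1}}X_s\le C\sqrt{MR/\eta}.
\]
Now (\ref{eq:d2}) gives $M\le8R+C\sqrt{MR/\eta}$, hence $M\le CR/\eta$. As $l$ was arbitrary,
\begin{equation}\label{eq:bdd}
t\sum_{s=0}^\infty X_s\le CR/\eta,\qquad D_s\le CR/\eta,\qquad\hat D_s\le CR/\eta .
\end{equation}
Since $\norm{\hat z_s-y^*}\le\hat D_s$ and $\norm{y_s-\hat z_s}\le tX_s/\nu\le t\sqrt{E_0}/\nu\le CR/\eta$, the first statement follows.

2. Let $s_l\le s<s_{l+1}$. From (\ref{eq:len}) and (\ref{eq:geo}) we get
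\[
s+1\le\sum_{j=0}^l\frac{193M}{t\sigma_j}\le\frac{386M}{\theta t\sigma_l}.
\]
We have $\sqrt{E_s}\le\sigma_l$, $M\le CR/\eta$ and $\theta t=10^{-13}\eta^2/L$. Together with (\ref{eq:res}) this gives (\ref{eq:rate}).

3. By (\ref{eq:rate}) and (\ref{eq:cmp}), $u_s\to0$ and $e_s\to0$. So $y_s-z_s\to0$. Since $\rho(y_s)\to0$, all limit points of the bounded sequence $\{z_s\}$ belong to $Y^*$.

From (\ref{eq:d1}), (\ref{eq:d2}) and (\ref{eq:bdd}) we get
\[
4at^2H_s\le D_s^2-D_{s+1}^2+C\eta^{-1}RtX_s,
\]
so $\sum_sH_s<\infty$. In each market $b_{s+1,i}-b_{s,i}$ lies between $0$ and $u_{s,i}$, hence $b_{s+1,i}^2\ge b_{s,i}^2-2H_s$. The sequence $b_{s,i}^2$ is bounded by (\ref{eq:bdd}), so it converges. Since $b_{s+1}-b_s\to0$, the sequence $\{b_s\}$ converges too.

Let $y',y''\in Y^*$ be limit points of $\{z_s\}$. By (\ref{eq:d2}) and $\sum_sX_s<\infty$, the sequence $D_s^2$ converges for $y^*=y'$ and for $y^*=y''$. The difference of these two sequences is
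\[
\inner{2(1+6a)z_s-12atb_s,\ y''-y'}+\text{const}.
\]
Therefore $\inner{z_s,y''-y'}$ converges. So $\inner{y',y''-y'}=\inner{y'',y''-y'}$, that is, $y'=y''$.
\end{proof}

\section{Linear convergence rate of the APGP method}

Under an error bound the same method, with the same parameters, converges linearly.

\begin{theorem}\label{th:2}
Under the assumptions of Theorem \ref{th:1} the following statements hold with an absolute constant $C_1$.
\begin{enumerate}
\item If (\ref{eq:eb}) holds for all $y\in\Omega$ with $\norm{y-y_0}\le C_0\eta^{-1}R$, then
\begin{equation}\label{eq:lin}
\dist(y_s,Y^*)\le\frac{C_1R}{\eta^2}\exp\Big(-\frac{\eta^2\mu s}{C_1L}\Big).
\end{equation}
\item If $g$ is affine, then (\ref{eq:lin}) holds with some $\mu>0$. In particular, this is so for the primal-dual form of any LP which has a solution.
\item Let the NPCE operator $g$ also satisfy (\ref{eq:sm}), and let $\varkappa=\delta/L$. Assume that $m\le n$ and that $p$, $c$ and $r$ can be evaluated in $\mathcal O(n^2)$ operations. Then, for fixed $\eta$ and $0<\epsilon\le1/2$, the number of operations needed to reach $\norm{y_s-y^*}\le\epsilon\norm{y_0-y^*}$ is
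\begin{equation}\label{eq:comp}
\mathrm{Comp}(APGP)=\mathcal O\big(n^2\varkappa^{-1}\ln\epsilon^{-1}\big).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
1. By Theorem \ref{th:1} the error bound applies to all $y_s$ and $\hat z_s$. By (\ref{eq:res}) both points are within $4\sqrt{E_s}/\mu$ of $Y^*$. Let $K=\lfloor768/(t\mu)\rfloor+1$. Since $t\mu<1$, we have $K\le769/(t\mu)$. Lemma \ref{lm:main} gives
\[
E_{s+K}\le(1-\theta)E_s,\qquad s\ge0 .
\]
From (\ref{eq:rate}) and $K\ge CL/(\eta\mu)$ we get $\sqrt{E_K}\le C\mu R/\eta^2$. So for $s\ge K$
\[
\dist(y_s,Y^*)\le\frac{4\sqrt{E_s}}\mu\le\frac{CR}{\eta^2}(1-\theta)^{s/(2K)-1}.
\]
For $s<K$ the last expression bounds $\dist(y_s,Y^*)$ by the first statement of Theorem \ref{th:1}. Since $\theta/K\ge\eta^2\mu/(CL)$, we obtain (\ref{eq:lin}).

2. This follows from the first statement and Lemma \ref{lm:eb}.

3. By Lemma \ref{lm:eb}, (\ref{eq:lin}) holds with $\mu/L=\varkappa/2$. A step consists of one evaluation of $g$ and a bounded number of operations per market, so it costs $\mathcal O(n^2)$.
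\end{proof}

\textbf{Remark 1}. The bound (\ref{eq:comp}) has the order obtained in \cite{Polyak} for EPG, while the bound obtained there for PGP contains $\varkappa^{-2}$. The latter needs monotonicity and the Lipschitz condition only relative to $y^*$. We use (\ref{eq:ass}) on all of $\Omega$.

\section{Limits of the step length choice}

We now show what a rule for the step lengths cannot do without. Consider the linear economy with $n=2$, $m=1$, $0<\omega\le1/2$ and
\begin{equation}\label{eq:ex}
A=\begin{pmatrix}1/2&0\\0&1-\omega\end{pmatrix},\quad B=(1/2,\ 1/2),\quad p=c=(1/2,\ \omega)^T,\quad r=2 .
\end{equation}
The matrix $A$ is productive, and (\ref{eq:ass}) holds with $L=1$. The only NPCE is $x^*=\lambda^*=(1,1)^T$, $v^*=0$.

Let $U=\{y\in\Omega:\norm{y-y^*}\le1/4\}$. On $U$ the factor is in surplus and
\[
\rho(y)^2=\norm{(I-A)(\lambda-\lambda^*)-B^Tv}^2+\norm{(I-A)(x-x^*)}^2+v^2 .
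\]
Hence (\ref{eq:eb}) holds on $U$ with $\mu=\omega/2$.

We call a method \emph{stable} if every trajectory which starts close enough to $y^*$ stays in $U$ and converges to $y^*$. By Theorem \ref{th:1} the APGP method is stable.

\begin{theorem}\label{th:3}
For the economy (\ref{eq:ex}) the following statements hold.
\begin{enumerate}
\item The method $y_{s+1}=[y_s+t_sg(y_s)]_+$ is not stable, however the common step lengths $t_s\ge0$ are chosen.
\item Let $\varphi_{s,i}$ be nondecreasing continuously differentiable functions with $\varphi_{s,i}(0)=0$, fixed in advance. Then the method $y_{s+1,i}=[y_{s,i}+\varphi_{s,i}(g_i(y_s))]_+$ is not stable. This includes all step lengths $t_{s,i}\ge0$ fixed in advance.
\item Let $\eta\le1/2$, let $t>0$ be arbitrary, and let the step lengths in (\ref{eq:pgp}) be chosen in any way, even with knowledge of $y^*$. If the method is stable, then $t\le6\eta$, and there are points $y_0\ne y^*$ arbitrarily close to $y^*$ for which
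\[
\norm{y_s-y^*}\ge(1-6\eta^2\omega)^s\norm{y_0-y^*},\qquad s\ge0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\omega_1=1/2$ and $\omega_2=\omega$. Let $\Pi_j$ be the plane through $y^*$ on which only $x_j$ and $\lambda_j$ vary, with coordinates $\zeta=(\zeta',\zeta'')=(x_j-1,\lambda_j-1)$. Consider a trajectory of any of the three methods which starts in $\Pi_j$. As long as it stays in $U$, it stays in $\Pi_j$ and the projection does not affect $x$ and $\lambda$. The two relevant components of $g$ are $\omega_j(\zeta'',-\zeta')$.

1. A step multiplies $\norm\zeta$ by $(1+t_s^2\omega_j^2)^{1/2}\ge1$.

2. On $\Pi_1$ a step has the form
\[
F_s(\zeta)=\big(\zeta'+\varphi(\zeta''/2),\ \zeta''+\psi(-\zeta'/2)\big)
\]
with nondecreasing $\varphi$ and $\psi$. Suppose that two points have the same image and differ by $(\Delta',\Delta'')$. The first component gives $\Delta'\Delta''\le0$ and the second gives $\Delta'\Delta''\ge0$. So one of the differences vanishes, and then so does the other. Thus $F_s$ is one-to-one. Its Jacobian determinant is at least $1$.

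Hence the preimage of a disc under $F_s\circ\dots\circ F_0$ has at most the area of this disc. If the method were stable, all points of some disc $W$ around $0$ would converge to $0$. For a smaller disc $W'$ around $0$, the area of the part of $W$ mapped into $W'$ would tend to the area of $W$. This is a contradiction.

3. On $\Pi_j$ the new point differs from $\zeta+t\omega_j(\zeta'',-\zeta')$ by at most $\eta t\omega_j\norm\zeta$. So a step multiplies $\norm\zeta$ by at least
\[
\sqrt{1+t^2\omega_j^2}-\eta t\omega_j .
\]
This number exceeds $1$ when $t\omega_j(1-\eta^2)>2\eta$, which is the case for $j=1$ and $t>6\eta$. So a stable method has $t\le6\eta$. For $j=2$ the same number is then at least $1-6\eta^2\omega$.
\end{proof}

By the third statement, the order $\eta/L$ of the step length in (\ref{eq:par}) and the order $\eta^2\mu/L$ of the exponent in (\ref{eq:lin}) cannot be improved within the class (\ref{eq:pgp}).

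\textbf{Remark 2}. The same economy separates APGP from EPG. On $\Pi_2$, near $y^*$, an EPG step of length $t\le1$ multiplies $\norm\zeta^2$ by $1-t^2\omega^2+t^4\omega^4\ge1-\omega^2$. So EPG needs order $\omega^{-2}\ln\epsilon^{-1}$ steps, while APGP with fixed $\eta$ needs $\mathcal O(\omega^{-1}\ln\epsilon^{-1})$. Taking $\omega=1/(2\sqrt s)$ we also see that the EPG residual after $s$ steps can be at least $R/(3\sqrt s)$, in contrast to (\ref{eq:rate}).

\section{Concluding remarks}

For monotone Lipschitz economies which have an equilibrium, Theorems \ref{th:1} and \ref{th:2} supply the amounts which Koopmans' rules leave open. It is enough that each custodian and each manager varies a small adjustment speed by a fixed percentage, using only the record of their own market.

With this choice the PGP iteration converges without strong monotonicity. It has the order of complexity of EPG in the strongly monotone case, and its last iterate has a better worst case order in the monotone case and under an error bound. The markets need to know only $\eta$ and an upper bound for $L$.

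The proofs use nothing but (\ref{eq:ass}) and the product structure of $\Omega$. So they also apply to projected gradient descent-ascent for smooth convex-concave problems on boxes, and to gradient play in smooth monotone games with box strategy sets, whenever a solution exists.

We chose the constants to keep the proofs short. They are far too large for the bounds to show a practical advantage, and we report no numerical experiments. We also do not know the best power of $\eta$ in (\ref{eq:rate}), or whether the markets can attain the same rates without a bound for $L$.

\end{document}
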